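# Understanding Population Structure in Low-Rank Recurrent Neural Networks: One Population for One Output, Two for Many

Claude

*Autonomous unpublished manuscript*

## Abstract

We study low-rank recurrent networks whose neurons draw their weights independently from a mixture of centred Gaussians, called populations. Earlier work concluded that context-dependent computation requires several populations, and the known universality theorem uses more populations as the accuracy increases. We determine exactly how many populations universality requires when the rank is free. For a scalar output, one suffices: a finite network sampled from a single Gaussian can follow any bounded input-driven dynamical system, up to an arbitrarily small disturbance, for all time. For two outputs, one population fails at every rank, already on the map $u\mapsto(u^2,u^3)$. Two populations suffice for any number of outputs. For polynomial systems, the rank is linear in the dimensions and the number of multiplications, and does not depend on the accuracy.

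## 1 Introduction

Recurrent neural networks (RNNs) serve both as sequence learners and as models of cortical circuits. In either role, one would like to explain a large network by a few statistics of its weights. The theory of low-rank RNNs (Mastrogiuseppe & Ostojic, 2018; Beiran et al., 2021) does this with two structural quantities. The *rank* of the connectivity sets the number of latent variables. The number of *populations* is the number of Gaussian components needed to describe the weights of a neuron.

With one population, all interactions between latent variables are multiplied by the same scalar gain. Such a network appears unable to open one pathway while closing another. Dubreuil et al. (2022) accordingly concluded that rank and populations play complementary roles, and that flexible input-output mappings require several populations. Their evidence comes from trained networks and from the analysis of particular circuits. Two mathematical questions remain. Is there a computation that one population cannot perform at *any* rank? Does some fixed number of populations suffice for *every* computation?

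In this paper we show that both answers are yes, and that the boundary is set by the number of outputs. One population is universal for systems with a scalar output, which include context-dependent integration. It uses its single gain as a shared channel on which different variables occupy different frequencies. The same gain also forces a linear relation between certain time averages of the input and the output, and this rules out universality for two outputs. A second population removes the obstruction.

As far as we know, these are the first universality theorems for this model with a bounded number of populations. The main text gives the results and the reasons behind them. Complete proofs are in the Supplementary Material.

## 2 Low-Rank Recurrent Neural Networks

A rank-$R$ network with $N$ neurons, input $u(t)\in[-1,1]^d$ and output $z(t)\in\mathbb R^p$ is given by

$$
\dot x_i=-x_i+\frac1N\sum_{j=1}^N(\mathbf m_i\cdot\mathbf n_j)\tanh x_j+\mathbf I_i\cdot\hat u,\qquad x_i(0)=\xi_i,\qquad z=\frac1N\sum_{j=1}^N\mathbf w_j\tanh x_j. \tag{1}
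$$

Here $\mathbf m_i,\mathbf n_i\in\mathbb R^R$ and $\hat u=(1,u)$, so the first entry of $\mathbf I_i$ is a bias. We allow a bias and an initial state. With neither, the output would always be an odd function of the input.

**Populations.** A *$P$-population law* is a mixture of at most $P$ centred, possibly degenerate, Gaussian distributions for the vector $(\mathbf m_i,\mathbf n_i,\mathbf I_i,\mathbf w_i,\xi_i)$. We draw an i.i.d. sequence from the law and build (1) from its first $N$ terms. No weight, including the readout, is adjusted after sampling.

**Latent dynamics.** By appending $\mathbf I_i,\xi_i$ to $\mathbf m_i$ and zeros to $\mathbf n_i$, we may assume that $\mathbf I_i=B^\top\mathbf m_i$ and $\xi_i=\mathbf m_i\cdot X^0$ for fixed $B$ and $X^0$. Then $x_i=\mathbf m_i\cdot X$, where $X(0)=X^0$ and

$$
\dot X=-X+\frac1N\sum_j\mathbf n_j\tanh(\mathbf m_j\cdot X)+B\hat u,\qquad z=\frac1N\sum_j\mathbf w_j\tanh(\mathbf m_j\cdot X). \tag{2}
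$$

By the strong law of large numbers, almost surely these averages converge on a countable dense set of $X$, and their Lipschitz constants stay bounded. They therefore converge uniformly on balls. Gaussian integration by parts gives the limit

$$
\dot X=-X+\sum_{k=1}^P g(X^\top\Sigma_kX)\,A_kX+B\hat u,\qquad z=\sum_{k=1}^P g(X^\top\Sigma_kX)\,C_kX. \tag{3}
$$

The matrix $\Sigma_k$ is the covariance of $\mathbf m$ in population $k$. The matrices $A_k$ and $C_k$ are $\mathbb E[\mathbf n\mathbf m^\top]$ and $\mathbb E[\mathbf w\mathbf m^\top]$ in that population, multiplied by its mixture weight.

**Gain.** The function in (3) is $g(\Delta)=\mathbb E\tanh'(\sqrt\Delta\,Z)$, with $Z$ standard normal. It is continuous, and since $\tanh'x=1-x^2+O(x^4)$,

$$
0<g\le1,\qquad g(\Delta)=1-\Delta+O(\Delta^2). \tag{4}
$$

### 2.1 Related Works

The reduction (3) is due to Mastrogiuseppe & Ostojic (2018), Beiran et al. (2021) and Dubreuil et al. (2022). The closest theorem to ours is that of Beiran et al.: rank-$R$ networks approximate any $R$-dimensional dynamical system. Their populations have nonzero means and act as the hidden units of a shallow network, so their number depends on the target and the accuracy. That result keeps the rank minimal, whereas we minimize the number of populations. Beiran et al. also show that one centred population without input has at most two stable fixed points, whatever its rank. Dubreuil et al. study the need for populations in the context-dependent task of Mante et al. (2013), among others.

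Classical universality results (Funahashi & Nakamura, 1993) choose weights neuron by neuron. Results for random reservoirs (Gonon et al., 2023) fit the readout to the sampled network. Neither applies when all weights are jointly Gaussian.

Sharing one channel among many variables is an old idea. Hoppensteadt & Izhikevich (1999) connect oscillators of different frequencies through a common, externally modulated medium. Appeltant et al. (2011) share one nonlinear node in time. Our construction uses frequency sharing and the classical averaging transformation (Sanders et al., 2007), with the carriers generated by the network itself.

## 3 Universality

Let $\mathcal U_\Lambda$ be the set of $\Lambda$-Lipschitz inputs $u:[0,\infty)\to[-1,1]^d$ with $u(0)=0$. A *system* $\mathcal S=(F,G,y^0)$ consists of an initial state $y^0\in\mathbb R^K$ and equations $\dot y=F(y,u)$, $z=G(y,u)$, with $F$ and $G$ continuous.

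**Definition 1 (Runs).** A *$\delta$-run* of $\mathcal S$ on $u\in\mathcal U_\Lambda$ is a pair $(y,z)$, defined on $[0,\infty)$ or on some $[0,T]$ with $T\ge0$, such that $y$ is locally Lipschitz and

$$
|y(0)-y^0|\le\delta,\qquad|\dot y-F(y,u)|\le\delta\ \text{ a.e.},\qquad|z-G(y,u)|\le\delta .
$$

The system is *bounded* if there are $\delta_0,\rho>0$ such that every $\delta_0$-run on every input in $\mathcal U_\Lambda$ satisfies $|y|\le\rho$.

**Definition 2 (Universality).** A law *$\varepsilon$-implements* $\mathcal S$ if the following holds almost surely for all sufficiently large $N$: for every $u\in\mathcal U_\Lambda$, the output of (1) on $[0,\infty)$ is the output of an $\varepsilon$-run of $\mathcal S$ on $u$. We say that $P$ populations are *universal* for $(d,p)$ if, for all $\Lambda,\varepsilon>0$, every bounded system with $d$ inputs and $p$ outputs is $\varepsilon$-implemented by a $P$-population law of some rank.

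Thus one finite network must work for all inputs and all times. For a contracting system, implementation gives uniform approximation of the exact output on $[0,\infty)$. For any bounded system with locally Lipschitz $F$, Grönwall's inequality gives uniform approximation on each finite horizon. The definition also covers systems with persistent memory.

## 4 Theoretical Analysis

**Theorem 1.** *For every $d\ge1$, the least number of populations that is universal for $(d,p)$ is one if $p=1$, and two if $p\ge2$.*

This combines Theorems 2, 3 and 4. For the lower bound, take $\dot y=-y$ and $G=(u_1^2,u_1^3,0,\dots,0)$, set the other inputs to zero, and apply Theorem 3 to the first two outputs.

If $F$ and $G$ are polynomials that can be computed by affine operations and $\ell$ multiplications, we say that the system has *size* $K+d+p+\ell$.

### 4.1 One Population

**Theorem 2.** *For all $\Lambda,\varepsilon>0$, every bounded system with a scalar output is $\varepsilon$-implemented by a one-population law. For a polynomial system, the rank is at most an absolute constant times its size.*

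**Theorem 3.** *There are absolute constants $\varepsilon_0,\Lambda_0>0$ with the following property. Take any one-population law with $d=1$ and $p=2$, of any rank, and any $t_0\ge0$. There are $u\in\mathcal U_{\Lambda_0}$ and $t\ge t_0$ such that, almost surely for all sufficiently large $N$,*

$$
\big|z(t)-\big(u(t)^2,u(t)^3\big)\big|>\varepsilon_0 .
$$

**Intuition of Theorem 2.** The construction has four parts.

*Broadcasting.* If $X^\top\Sigma X=\eta\,q(X)$ with $\eta$ small, then $(1-g)/\eta\approx q(X)$. Balancing a large bias against a large recurrent term extracts this quantity. The network then acts as a linear system in which one quadratic form $q$ is fed back to all coordinates.

*Tuning.* We store each variable as the amplitude of a fast oscillator with its own frequency. The product of oscillations at frequencies $m$ and $n$ has a component at $m+n$, and on average only the oscillator at $m+n$ responds to that component. Hence one quadratic form can carry many products to separate destinations.

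*Clocking.* Moving a value between frequencies requires carriers with fixed relative phases. We derive all of them from one self-stabilizing oscillator. Sampling error may make its phase drift, but the carriers drift with it and the computation is unaffected.

*Reading out.* The output must not oscillate, so we place it at frequency zero.

**Intuition of Theorem 3.** The gain has only one zero-frequency channel. To turn this into an obstruction for all networks, fix $\lambda>0$ and put $\omega(t)=\exp\int_0^t(1-\lambda g)$. With one population, (3) gives

$$
\frac{d}{dt}(\omega X)=\omega\big[(A-\lambda)\,gX+B\hat u\big].
$$

When the gain passes from below $1/\lambda$ to above it, $\omega$ has a peak. Integrating across the peak leaves negligible boundary terms. Since $z=C(gX)$, the $\omega$-weighted average of $(u,z)$ must then lie near a line in $\mathbb R^3$ that depends only on $\lambda$, apart from finitely many exceptional $\lambda$.

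We order eight input levels by the smallest average gain that each can sustain. Switching from any of the lowest three to any of the highest three can force a crossing of the same value. One line must therefore come close to nine chords of the curve $(u,u^2,u^3)$, which is impossible.

### 4.2 Two Populations

**Theorem 4.** *For all $\Lambda,\varepsilon>0$, every bounded system, with any number of outputs, is $\varepsilon$-implemented by a two-population law. For a polynomial system, the rank is at most an absolute constant times its size.*

The internal computation is that of Theorem 2. The second population is needed only for reading out. The difference between the two gains can be made an oscillating signal that multiplies chosen latent variables. This brings any number of amplitudes down to frequency zero, each in a separate coordinate.

## 5 Examples

The following are direct consequences of Theorem 2.

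### 5.1 Context-Dependent Integration

For $\nu>0$, consider

$$
\dot y=-\nu y+\tfrac{1+u_3}{2}\,u_1+\tfrac{1-u_3}{2}\,u_2,\qquad z=y .
$$

The context $u_3$ selects which stimulus is integrated, and it may change during the trial. Every $\varepsilon$-run has output within $(2+1/\nu)\varepsilon$ of the exact output at all times. One population therefore performs this task to any accuracy, at a rank independent of $\varepsilon$, $\nu$ and $\Lambda$.

### 5.2 Addressable Memory

Let $\dot y_i=y_i-y_i^3+u_i$ for $i\le K$, and let $z=\sum_iu_{K+i}\,y_i$. In a $0.1$-run, holding $u_i=\pm1$ drives $y_i$ into the set $\{\pm y_i\ge0.9\}$, where it remains while $u_i=0$. The inputs $u_{K+i}$ select the bit to be read. So one population of rank $O(K)$ stores $K$ rewritable bits indefinitely. The stored states are oscillations of the network, so counting fixed points does not detect them.

## 6 Concluding Remarks

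With unrestricted rank, context-dependent gating does not require population structure. Sustaining two independent nonlinear outputs can require it, and no bounded system requires more than two populations.

These results concern what networks can represent. Our construction uses large weights and fast oscillations, and we have not estimated the number of neurons it needs. It is compatible with the observation of Dubreuil et al. that training at small rank produces several populations. It shows that an explanation of this observation must use some further restriction, such as on rank, weight size, bias and initial state, or the learning procedure. Theorem 3 uses arbitrarily long inputs, and we leave open whether one population can approximate several outputs on a fixed finite horizon.

---

# Supplementary Material

## A Three Approximation Lemmas

Fix $\Lambda$ throughout Sections A–C. We say that $\mathcal S'$ *$\varepsilon$-simulates* $\mathcal S$ *with tolerance* $\delta>0$ if $\mathcal S'$ is bounded and the output of every $\delta$-run of $\mathcal S'$ is the output of an $\varepsilon$-run of $\mathcal S$ on the same input. Simulations can be chained: whatever $\delta$-simulates or $\delta$-implements $\mathcal S'$ also $\varepsilon$-simulates or $\varepsilon$-implements $\mathcal S$, respectively.

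**Lemma 1 (Perturbation).** *Let $\mathcal S$ be bounded with constants $\delta_0,\rho$, and let $0<\varepsilon\le\delta_0$. Suppose that $\mathcal S'=(F',G',y^0)$ satisfies $|F'-F|\le\varepsilon/2$ and $|G'-G|\le\varepsilon/2$ whenever $|y|\le\rho+1$. Then $\mathcal S'$ $\varepsilon$-simulates $\mathcal S$ with tolerance $\varepsilon/2$.*

*Proof.* An $\varepsilon/2$-run of $\mathcal S'$ starts within $\delta_0$ of $y^0$, hence in $|y|\le\rho$. Up to the first time that $|y|=\rho+1$, it is an $\varepsilon$-run of $\mathcal S$, so $|y|\le\rho$. There is therefore no such time. ∎

**Lemma 2 (Averaging).** *Let $f(W,u)$ be a polynomial vector field. Let $J$ be skew-symmetric with $e^{2\pi J}=I$, and let $CJ=0$. Put*

$$
\tilde f(\theta,W,u)=e^{-\theta J}f(e^{\theta J}W,u),\qquad\bar f=\frac1{2\pi}\int_0^{2\pi}\tilde f\,d\theta .
$$

*If $(\bar f,CW,W^0)$ is bounded and $\varepsilon>0$, then $(\Omega JW+f,CW,W^0)$ $\varepsilon$-simulates it for all large $\Omega$.*

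*Proof.* Let $\delta_0,\rho$ be the constants of the averaged system, and put $\delta=\frac12\min(\varepsilon,\delta_0,1)$. Given a $\delta$-run $(W,z)$ of the fast system, set $V=e^{-\Omega tJ}W$. Then $|V|=|W|$, $CV=CW$, and $\dot V=\tilde f(\Omega t,V,u)+e$ with $|e|\le\delta$.

The function $h(\theta,V,u)=\int_0^\theta(\tilde f-\bar f)\,d\theta'$ is smooth and periodic in $\theta$. For $\tilde V=V-h(\Omega t,V,u)/\Omega$ we have $\tilde V(0)=W(0)$ and

$$
\dot{\tilde V}=\bar f(V,u)+e-\Omega^{-1}\big(\partial_Vh\,\dot V+\partial_uh\,\dot u\big).
$$

While $|V|\le\rho+1$, both $h$ and the last bracket are bounded independently of $\Omega$ and of the run. So $(\tilde V,z)$ is a $(\delta+O(1/\Omega))$-run of the averaged system. For large $\Omega$ it is a $2\delta$-run, whence $|\tilde V|\le\rho$ and $|V|\le\rho+\frac12$. Thus $|V|$ never reaches $\rho+1$, and the conclusion holds on the whole run. ∎

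**Lemma 3 (Realization).** *Let $q_1,q_2$ be positive definite quadratic forms in $X=(a_0,W)$, where $a_0\in\mathbb R$. Suppose that the system*

$$
\dot W=LW+B_0\hat u+q_1\,\beta+(q_2-q_1)\,MW,\qquad z=CW,\qquad W(0)=W^0, \tag{5}
$$

*is bounded, where $\beta$ is a vector and the forms are evaluated at $(1,W)$. For every $\varepsilon>0$ it is $\varepsilon$-implemented by a two-population law of rank $1+\dim W$. If $M=0$, one population suffices.*

*Proof.* Let $P=1$ if $M=0$ and $P=2$ otherwise. For $\eta>0$, let $\Sigma_k$ be the matrix of $\eta q_k$. Set $X^0=(1,W^0)$ and

$$
\begin{aligned}
A_1X&=\big(0,\ (L+I)W-\eta^{-1}a_0\beta+\eta^{-1}MW\big), & C_1X&=CW,\\
A_2X&=\big(0,\ -\eta^{-1}MW\big), & C_2X&=0,\\
B\hat u&=\big(1,\ B_0\hat u+\eta^{-1}\beta\big).
\end{aligned}
$$

Give each population $k\le P$ weight $1/P$. Within it, draw $\mathbf m\sim N(0,\Sigma_k)$ and set

$$
\mathbf n=PA_k\Sigma_k^{-1}\mathbf m,\qquad\mathbf w=PC_k\Sigma_k^{-1}\mathbf m,\qquad\mathbf I=B^\top\mathbf m,\qquad\xi=\mathbf m\cdot X^0 .
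$$

Each population is a centred Gaussian, and (3) holds with these matrices. The first entry of $\mathbf n$ is zero, so $a_0\equiv1$ in both (2) and (3). With $g_k=g(\eta q_k)$, the rest of (3) reads

$$
\dot W=-W+g_1(L+I)W+B_0\hat u+\frac{1-g_1}{\eta}\,\beta+\frac{g_1-g_2}{\eta}\,MW,\qquad z=g_1CW. \tag{6}
$$

By (4), the right-hand sides of (6) converge to those of (5) uniformly on balls as $\eta\to0$. By Lemma 1 we can fix $\eta$ so that (6) $\varepsilon$-simulates (5), with some tolerance $\delta$.

Almost surely, the right-hand sides of (2), restricted to $a_0=1$, converge to those of (6) uniformly on balls. By Lemma 1 again, for all large $N$ the network's output on every input is the output of a $\delta$-run of (6). ∎

## B The Amplitude System

Let $(F,G,y^0)$ be a bounded polynomial system. For $0<\mu\le\frac12$, put $\tilde u_i=u_i/(1-\mu u_i)$ and define $\mathcal S_\mu=(F_\mu,G_\mu,y^0)$ by

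$$
F_\mu(y,u)=F(y,\tilde u),\qquad G_{\mu,l}(y,u)=\frac{\big(1+\mu G_l(y,\tilde u)\big)^2-1}{2\mu}.
$$

As $\mu\to0$, these converge to $F$ and $G$ uniformly on balls. By Lemma 1, $\mathcal S_\mu$ is bounded and simulates the given system to any prescribed accuracy once $\mu$ is small. Fix such a $\mu$.

**The circuit.** We use an acyclic circuit with complex values and five kinds of node.

- The *constant* node has value $1$.
- The $K$ *state* nodes have arbitrary values $\zeta_i\in\mathbb C$.
- The $d$ *input* nodes have values $1/(1-\mu u_i)=1+\mu\tilde u_i$.
- A *linear* node is a real linear combination of earlier nodes, in which the values of square nodes enter conjugated.
- A *square* node is the square of a linear node. Different square nodes have different arguments.

The identity

$$
\operatorname{Re}\zeta=\tfrac12\zeta+\tfrac18\Big(\overline{(\zeta+1)^2}-\overline{(\zeta-1)^2}\Big)
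$$

lets the circuit compute $y=\operatorname{Re}\zeta$. After that, all values are real, and products are obtained from $4ab=(a+b)^2-(a-b)^2$. We can therefore include linear nodes with values $y_i+F_{\mu,i}(y,u)$ for $i\le K$. We also include $p$ distinct linear *output* nodes with values $1+\mu G_l(y,\tilde u)$. The total number of nodes is at most an absolute constant times the size of the system.

**Frequencies.** Let $s$ be the number of state, input and linear nodes, and give them the frequencies $4,7,\dots,3s+1$. Give the constant node frequency $1$, and give each square node twice the frequency of its argument. Add the frequency $2$ and the *carrier* frequencies $3,6,\dots,9s+3$. All these frequencies are distinct. Call their set $\mathcal N$, and let $n_1,\dots,n_p$ be the frequencies of the output nodes.

For each $n\in\mathcal N$ introduce a variable $a_n\in\mathbb C$. Write $a_0=1$ and $a_{-n}=\overline{a_n}$. For node frequencies $n\equiv1\pmod3$ and $m$, define

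$$
T_{n,m}=\begin{cases}a_m\,a_{n-m},&m\equiv1\pmod3,\\ a_{-m}\,a_{n+m},&m\equiv2\pmod3.\end{cases}
$$

The second factor is always $a_0$, a carrier, or the conjugate of a carrier. Define the *drives* $D_n$ as follows.

| Frequency $n$ | Drive $D_n$ |
|---|---|
| $1$ | $2a_0a_1-a_{-1}a_2$ |
| $2$ | $a_1^2$ |
| $3$ | $a_1a_2$ |
| carrier $n\ge6$ | $a_3a_{n-3}$ |
| input node $i$ | $T_{n,1}+\mu v_ia_n$ |
| linear node with coefficients $c_m$ | $\sum_mc_mT_{n,m}$ |
| square node | $a_{n/2}^2$ |
| state node $i$ | $T_{n,m}$, where node $m$ computes $y_i+F_{\mu,i}$ |

The *amplitude system* $\mathcal A_\gamma$ has state $W=(v,a,o)\in\mathbb R^d\times\mathbb C^{\mathcal N}\times\mathbb R^p$, output $o$, and equations

$$
\dot v=\gamma(u-v),\qquad\dot a_n=\gamma_n(D_n-a_n),\qquad\dot o_l=\gamma\Big(\frac{|a_{n_l}|^2-1}{2\mu}-o_l\Big). \tag{7}
$$

Here $\gamma_n=1$ for $n=1$ and for state nodes, and $\gamma_n=\gamma$ otherwise. Initially $v=0$, $o=G_\mu(y^0,0)$, the variable $a_2$ and the carriers equal $1$, and every node has its circuit value for $\zeta=y^0$ and $u=0$.

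Let $e^{\theta J}$ be the rotation that multiplies each $a_n$ by $e^{in\theta}$ and fixes $v$ and $o$. In every monomial of $D_n$ the frequencies sum to $n$, so

$$
D_n(e^{\theta J}W)=e^{in\theta}D_n(W). \tag{8}
$$

**Lemma 4.** *For every $\varepsilon>0$, the system $\mathcal A_\gamma$ $\varepsilon$-simulates $\mathcal S_\mu$ for all large $\gamma$.*

*Proof.* Consider a $(1/\gamma)$-run. While $a_1\ne0$, write $a_1=re^{i\psi}$ with $r>0$ and $\psi$ continuous, and set $b_n=e^{-in\psi}a_n$. Let $\zeta$ collect the $b_n$ of the state nodes, and let $y=\operatorname{Re}\zeta$.

Give the remaining variables *ideal values*. For a node, this is its circuit value at $(\zeta,u)$. For $b_2$ and the carriers it is $1$, for $v$ it is $u$, and for $o$ it is $G_\mu(y,u)$.

Let $\delta_0,\rho$ be the constants of $\mathcal S_\mu$. We work on the maximal initial interval on which

$$
|y|\le\rho+1,\qquad|\operatorname{Im}\zeta|\le\tfrac12,\qquad\text{every other variable is within }\tfrac12\text{ of its ideal value.} \tag{9}
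$$

In particular $r=b_1\ge\frac12$. All initial errors are $O(1/\gamma)$, so (9) holds strictly at time $0$ when $\gamma$ is large. Implied constants below do not depend on $\gamma$, on time, or on the run.

By (7) and (8),

$$
\dot b_n=\gamma_n\big(D_n(v,b)-b_n\big)-in\dot\psi\,b_n+O(1/\gamma). \tag{10}
$$

For $n=1$ this is

$$
\dot r+ir\dot\psi=r(1-b_2)+O(1/\gamma). \tag{11}
$$

Hence $\dot r$ and $\dot\psi$ are $O(1)$, and (10) gives $\dot\zeta=O(1)$. All ideal values are therefore $O(1)$-Lipschitz in time.

We use the following tracking fact, which follows from variation of constants applied to $x-x^*$. Suppose that $\dot x=\gamma c(t)(x^*-x)+O(1)$, where $c(t)\ge\frac12$ is real, $x^*$ is $O(1)$-Lipschitz, and $x(0)-x^*(0)=O(1/\gamma)$. Then $x-x^*=O(1/\gamma)$ throughout.

*The clock.* Tracking gives $b_2=r^2+O(1/\gamma)$. Then (11) gives

$$
\dot\psi=O(1/\gamma),\qquad\dot r=r(1+r)(1-r)+O(1/\gamma).
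$$

Since $r(1+r)\ge\frac34$, we get $r=1+O(1/\gamma)$, and so $b_2=1+O(1/\gamma)$. Applying the tracking fact to $b_3,b_6,\dots$ in turn shows that every carrier is $1+O(1/\gamma)$. Consequently $T_{n,m}(b)$ equals $b_m+O(1/\gamma)$, or $\overline{b_m}+O(1/\gamma)$ if $m$ is a square node.

*The circuit.* Tracking gives $v=u+O(1/\gamma)$. For input node $i$, equation (10) becomes

$$
\dot b_n=\gamma(1-\mu u_i)\Big(\frac1{1-\mu u_i}-b_n\Big)+O(1),
$$

so this node is within $O(1/\gamma)$ of its ideal value. Now take the linear and square nodes in circuit order. If the arguments of a node are within $O(1/\gamma)$ of their circuit values, then its drive is within $O(1/\gamma)$ of its own ideal value. By tracking, so is the node. One more application gives $o=G_\mu(y,u)+O(1/\gamma)$.

*The state.* For the state nodes, (10) now reads

$$
\dot\zeta=y+F_\mu(y,u)-\zeta+O(1/\gamma).
$$

The imaginary part gives $\operatorname{Im}\zeta=O(1/\gamma)$. The real part gives $\dot y=F_\mu(y,u)+O(1/\gamma)$.

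Thus $y$, with the output of the given run, is an $O(1/\gamma)$-run of $\mathcal S_\mu$. For large $\gamma$ it is a $\min(\varepsilon,\delta_0)$-run, so $|y|\le\rho$. Every inequality in (9) then holds with a fixed margin, and by continuity (9) holds on the whole run. This proves both boundedness and simulation. ∎

## C Proofs of Theorems 2 and 4

By the Weierstrass theorem and Lemma 1, we may assume that the target is a bounded polynomial system. By Section B and chaining, it suffices to implement a fixed bounded system $\mathcal A_\gamma$ to arbitrary accuracy.

Treat $a_0$ as a real coordinate and let $X=(a_0,W)$. Every $D_n$ is homogeneous of degree two in the real coordinates of $X$. Choose $\kappa$ so large that both quadratic forms

$$
q=\sum_{n\in\mathcal N}2\operatorname{Re}D_n+\kappa|X|^2,\qquad q'=q+2a_0\sum_{l=1}^p\operatorname{Re}a_{n_l}
$$

are positive definite. Define $q_1$, $q_2$ and $E_l$ as follows.

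- For Theorem 2, where $p=1$, put $q_1=q_2=q+\kappa'|a_{n_1}|^2$ and $E_1=q_1/\kappa'$, with $\kappa'>0$ to be chosen.
- For Theorem 4, put $q_1=q$, $q_2=q'$ and $E_l=(q_2-q_1)\operatorname{Re}a_{n_l}$.

With $a_0=1$, let $f$ be the vector field

$$
\dot v=\gamma(u-v),\qquad\dot a_n=\gamma_n(q_1-a_n),\qquad\dot o_l=\gamma\Big(\frac{E_l-1}{2\mu}-o_l\Big).
$$

We compute its average $\bar f$. The terms $|X|^2$ and $|a_{n_1}|^2$ are invariant under $e^{\theta J}$. By (8), for every $n\in\mathcal N$,

$$
\frac1{2\pi}\int_0^{2\pi}e^{-in\theta}\,q_1(1,e^{\theta J}W)\,d\theta=D_n(W).
$$

So the $v$ and $a$ components of $\bar f$ agree with (7).

For Theorem 4, the average of $E_l$ is $|a_{n_l}|^2$, because the frequencies $n_l$ are distinct and positive. Hence $\bar f$ is exactly (7).

For Theorem 2, the average of $E_1$ is $|a_{n_1}|^2+\kappa|X|^2/\kappa'$. Hence $\bar f$ converges to (7) uniformly on balls as $\kappa'\to\infty$. By Lemma 1, we can fix $\kappa'$ so that $\bar f$ simulates $\mathcal A_\gamma$ to the required accuracy.

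In both cases the output $o$ is fixed by the rotation. Lemma 2 provides $\Omega$ such that $\dot W=\Omega JW+f(W,u)$ simulates the averaged system to the required accuracy. This system has the form (5), with $M=0$ in the case of Theorem 2. Lemma 3 implements it with one or two populations, respectively.

The rank is $1+d+p+2|\mathcal N|$. Since $|\mathcal N|\le5s+3$, it is at most an absolute constant times the size of the polynomial system. ∎

## D Proof of Theorem 3

With one population, (3) is

$$
\dot X=-X+g\,AX+B\hat u,\qquad z=g\,CX, \tag{12}
$$

where $g=g(t)$ now denotes the gain along the trajectory. The recurrent term is $\mathbb E[\mathbf n\tanh(\mathbf m\cdot X)]$, whose norm is at most $\mathbb E|\mathbf n|$. So there are constants, depending only on the law, such that $|X|\le X_{\max}$ and $0<g_{\min}\le g\le1$ on all inputs at all times.

**Lemma 5 (Balance).** *For each $\alpha>0$ there is a linear subspace $V_\alpha\subseteq\mathbb R^{1+d+p}$ with the following properties.*

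1. *Always $\dim V_\alpha\le d+2$, and $\dim V_\alpha\le d+1$ for all but finitely many $\alpha$.*
2. *For each large integer $H$, let an input and a time $t_H\ge H$ be given. Let $g_H^-$ and $g_H^+$ be the mean gains on $[t_H-H,t_H]$ and $[t_H,t_H+H]$. Suppose that $\limsup g_H^-\le\alpha\le\liminf g_H^+$. Then for large $H$ there are probability densities $\varpi_H$ on $[t_H-H,t_H+H]$, bounded by $3$ on $[t_H,t_H+H]$, such that*

$$
\operatorname{dist}\Big(\int\varpi_H\,(1,u,z)\,dt,\ V_\alpha\Big)\to0 .
$$

*Proof.* Put $\lambda=1/\alpha$. Let $\mathcal R$ be the smallest $A$-invariant subspace containing $X^0$ and the range of $B$. Modulo $\mathcal R$, equation (12) along a trajectory is a homogeneous linear equation with zero initial value. So $X(t)\in\mathcal R$. Define

$$
\Phi:\mathcal R\times\mathbb R^{1+d}\to\mathcal R,\quad\Phi(Y,h)=(A-\lambda)Y+Bh,\qquad V_\alpha=\{(h,CY):(Y,h)\in\ker\Phi\}.
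$$

The subspace $\operatorname{im}\Phi+\mathbb RX^0$ is $A$-invariant, because $AY=(A-\lambda)Y+\lambda Y$. It contains $X^0$ and the range of $B$, so it equals $\mathcal R$. Thus $\operatorname{im}\Phi$ has codimension at most one, and $\dim\ker\Phi\le d+2$. If $\lambda$ is not an eigenvalue of $A$, then $\Phi$ is onto and $\dim\ker\Phi=d+1$. This proves part 1.

For part 2, choose $\sigma=\sigma_H>0$ with $\sigma\to0$, $\sigma H\to\infty$, $\lambda g_H^-\le1+\sigma$ and $\lambda g_H^+\ge1-\sigma$. Define

$$
\omega(t)=\exp\Big(\int_{t_H}^t(1-\lambda g)\,dt'-2\sigma|t-t_H|\Big),\qquad Z_H=\int_{t_H-H}^{t_H+H}\omega\,dt,\qquad\varpi_H=\frac{\omega}{Z_H}.
$$

Then $\omega(t_H)=1$ and $\omega(t_H\pm H)\le e^{-\sigma H}$. Once $\sigma\le\frac12$ we have $\dot\omega\le2\omega$. So for $t\in[t_H,t_H+H]$,

$$
Z_H\ge\int_{t-1}^t\omega\,dt'\ge\frac{1-e^{-2}}2\,\omega(t)\ge\frac{\omega(t)}3 .
$$

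This gives the bound on $\varpi_H$, and also $Z_H\ge\frac13$. By (12),

$$
\frac d{dt}(\omega X)=\omega\,\Phi(gX,\hat u)-2\sigma\operatorname{sgn}(t-t_H)\,\omega X .
$$

Integrating and dividing by $Z_H$ yields

$$
\Big|\Phi\Big(\int\varpi_H\,gX,\ \int\varpi_H\,\hat u\Big)\Big|\le\big(6e^{-\sigma H}+2\sigma\big)X_{\max}\to0 .
$$

Since $\Phi$ is a fixed linear map, the distance from its argument to $\ker\Phi$ tends to zero. Finally, $C\int\varpi_H\,gX=\int\varpi_H\,z$. ∎

Let $\Psi(c)=(1,c,c^2,c^3)$. Fix eight distinct levels $c_1,\dots,c_8\in[-1,1]$ and write $\Psi_i=\Psi(c_i)$.

**Lemma 6.** *There is $\varepsilon_1>0$ such that, in $\mathbb R^4$:*

- *(a) no linear subspace of dimension at most $3$ is within $\varepsilon_1$ of four of the $\Psi_i$;*
- *(b) for disjoint triples of indices $S,S'$, no linear subspace of dimension at most $2$ is within $\varepsilon_1$ of all nine segments $[\Psi_i,\Psi_j]$ with $i\in S$, $j\in S'$.*

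*Proof.* Grassmannians are compact and there are finitely many choices of indices. It therefore suffices to exclude distance zero. Any four $\Psi_i$ are linearly independent, by the Vandermonde determinant. This gives (a).

For (b), suppose that $V$ meets all nine segments, and let $e_i$ be the image of $\Psi_i$ in $\mathbb R^4/V$. At most two $e_i$ vanish. So there are $i_0\in S$ and $j_0\in S'$ with $e_{i_0},e_{j_0}\ne0$. For $j\in S'$, the relation $0\in[e_{i_0},e_j]$ makes $e_j$ a multiple of $e_{i_0}$. Likewise, each $e_i$ with $i\in S$ is a multiple of $e_{j_0}$, and hence of $e_{i_0}$. Six of the $\Psi_i$ then lie in a subspace of dimension at most $3$, a contradiction. ∎

**Proof of Theorem 3.** Put $\varepsilon_0=\varepsilon_1/3$ and $\Lambda_0=\max(2,72/\varepsilon_1)$. Suppose, for a contradiction, that the limit system (12) satisfies

$$
|(1,u(t),z(t))-\Psi(u(t))|\le\varepsilon_0\qquad\text{for all }u\in\mathcal U_{\Lambda_0},\ t\ge t_0. \tag{13}
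$$

*Step 1: the least sustainable gain.* For an integer $H\ge1$, let $\Gamma_i(H)$ be the infimum of $\int_t^{t+H}g$ over all $t\ge t_0$ and all $u\in\mathcal U_{\Lambda_0}$ that equal $c_i$ on $[t,t+H]$. Splitting an interval shows that $\Gamma_i$ is superadditive. By Fekete's lemma, $\alpha_i=\lim_H\Gamma_i(H)/H$ exists, and it lies in $[g_{\min},1]$.

*Step 2: no four $\alpha_i$ coincide.* For each $H$, choose an input and an interval of length $2H$ at level $c_i$, after $t_0$, with $\int g\le\Gamma_i(2H)+1$. On each half, $\int g\ge\Gamma_i(H)$. The mean gains on both halves therefore tend to $\alpha_i$. Lemma 5 and (13) give $\operatorname{dist}(\Psi_i,V_{\alpha_i})\le\varepsilon_0$. Since $\dim V_{\alpha_i}\le3$, Lemma 6(a) shows that no four $\alpha_i$ are equal.

Relabel so that $\alpha_1\le\dots\le\alpha_8$. Then $\alpha_3<\alpha_6$. Choose $\alpha\in(\alpha_3,\alpha_6)$ with $\dim V_\alpha\le2$.

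*Step 3: nine crossings.* Fix $i\le3$ and $j\ge6$. For each $H\ge2$, choose an input and an interval $[t_H-H,t_H]$ at level $c_i$, after $t_0$, with $\int g\le\Gamma_i(H)+1$. After $t_H$, replace the input by a ramp at speed $\Lambda_0$ to $c_j$, followed by the constant $c_j$. The trajectory before $t_H$ is unchanged, and the ramp lasts at most $2/\Lambda_0\le1$. Hence

$$
\limsup g_H^-\le\alpha_i<\alpha<\alpha_j=\lim\frac{\Gamma_j(H-1)}H\le\liminf g_H^+,
$$

and Lemma 5 applies.

The density $\varpi_H$ gives the ramp mass at most $6/\Lambda_0$. Elsewhere in its window $u\in\{c_i,c_j\}$. Since $|\Psi|\le2$ on $[-1,1]$, the average $\int\varpi_H\Psi(u)$ is within $24/\Lambda_0$ of the segment $[\Psi_i,\Psi_j]$. Using (13) and letting $H\to\infty$, we obtain

$$
\operatorname{dist}\big([\Psi_i,\Psi_j],V_\alpha\big)\le\varepsilon_0+24/\Lambda_0<\varepsilon_1 .
$$

This holds for all nine pairs, contradicting Lemma 6(b).

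*Step 4: finite networks.* Thus (13) fails for some input $u$ and some finite $t\ge t_0$. Almost surely, the right-hand sides of (2) converge uniformly on balls to those of (12), which are Lipschitz in $X$. By Grönwall's inequality, the output of the finite network on this input at time $t$ converges to that of (12). Its error therefore exceeds $\varepsilon_0$ for all sufficiently large $N$. ∎
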